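# Entropy sketches for log-linear models over streaming data

Claude

*Autonomous unpublished manuscript*

## Abstract

Clifford and Cosma showed that the empirical Shannon entropy of a data stream is, up to sign, the location parameter of a random projection, and can be recovered by a log-mean estimator. The entropy is the minimized log-loss of the saturated model. We ask which other log-linear models have a projection with this property. Allowing arbitrary real features and an arbitrary joint law for the projection coefficients, we prove that they are exactly the models whose sufficient statistic is a list of independent multinomial counts. We then drop exactness and allow any streaming algorithm. For hierarchical models with $n$ levels per variable there is a dichotomy. The minimized log-loss of a decomposable model can be approximated additively in polylogarithmic space, while every other model requires $\Omega(n^2)$ bits, even for constant error, insertions only, and a constant number of passes. For the model of all $r$-way interactions, $r\ge2$, the bound is $\Omega(n^r)$, so storing all the margins is optimal up to a logarithmic factor.

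## 1 INTRODUCTION

A stream of records with several categorical fields, such as the source, destination and port of network packets, defines a contingency table that is usually too large to store. Its entropy can nevertheless be estimated in very little space. Clifford and Cosma (2013) attach a maximally skewed 1-stable variable to each cell and observe that the frequency-weighted sum of these variables has a fixed law, shifted by the entropy. The error of their log-mean estimator therefore has the same distribution for every stream.

The entropy measures the fit of just one model, the saturated one. In the analysis of contingency tables, that model is the baseline against which smaller log-linear models are judged. This paper asks how far the method extends to those models. We first determine when the fit is the location parameter of a projection to which a log-mean estimator applies. We then determine, for hierarchical models, when the fit can be approximated in small space by any means.

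### 1.1 Notation and terminology

A stream consists of $T$ unit insertions or deletions of items of $N$ types. The final totals are non-negative, and normalizing them gives the empirical distribution $p$, with entropy $H(p)=-\sum_jp_j\log p_j$.

A *log-linear model* $\mathcal M$ is specified by weights $w_j>0$ and features $f_j\in\mathbb R^d$ that affinely span $\mathbb R^d$, where $d\ge1$. Its members are

$$q_\theta(j)=\frac{w_je^{\langle\theta,f_j\rangle}}{Z(\theta)},\qquad Z(\theta)=\sum_jw_je^{\langle\theta,f_j\rangle}.$$

Let $P$ be the convex hull of the features, and let $g(\mu)=\sup_\theta\{\langle\theta,\mu\rangle-\log Z(\theta)\}$. The function $g$ is continuous on $P$. The map $\nabla\log Z$ is a diffeomorphism from $\mathbb R^d$ onto $\operatorname{int}P$, with inverse $\theta(\mu)=\nabla g(\mu)$ (Barndorff-Nielsen, 1978). The *fitted entropy* is

$$H_{\mathcal M}(p)=\inf_\theta\Big\{-\sum_jp_j\log q_\theta(j)\Big\}=-\sum_jp_j\log w_j-g\Big(\sum_jp_jf_j\Big).\tag{1}$$

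The deviance per observation is $2(H_{\mathcal M}(p)-H(p))$.

A model is of *multinomial type* if, after an invertible affine change of the features,

$$Z(\theta)=c\prod_B\Big(1+\sum_{i\in B}c_ie^{\theta_i}\Big)^{D_B}.\tag{2}$$

Here the blocks $B$ partition $\{1,\dots,d\}$, the $D_B$ are positive integers, and $c,c_i>0$. Examples are the saturated, independence and Hardy–Weinberg models.

In a *hierarchical model* the item types are the cells of a table, and each variable has at least two levels. The model is specified by *generators*: sets of variables, none containing another, that together cover all variables. The weights are 1. The features are the indicators of the marginal cells of the generators, written in coordinates on their affine hull. By convex duality,

$$H_{\mathcal M}(p)=\max\{H(q):q\text{ and }p\text{ have the same margin on every generator}\}.\tag{3}$$

The model is *decomposable* if its generators are the maximal cliques of a chordal graph. A set of variables is *uncovered* if it lies in no generator. If every minimal uncovered set is a pair, then the generators are the maximal cliques of a graph.

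### 1.2 Exact sketches and the stable distribution

Let $X,X_1,X_2,\dots$ be independent with the maximally skewed stable law $F(x;1,-1,\pi/2,0)$, and write $\sim$ for equality in law. Clifford and Cosma (2013, Lemmas 2.1 and 2.2) prove that

$$\mathbb Ee^{tX}=t^t\quad(t>0),\qquad\sum_jp_jX_j\sim X-H(p).\tag{4}$$

We call a random vector $R\in\mathbb R^N$ an *exact sketch* for $\mathcal M$ if there is a real random variable $Y$, with $\mathbb Ee^{\zeta Y}<\infty$ for some $\zeta>0$, such that

$$\sum_jp_jR_j\sim Y-H_{\mathcal M}(p)\quad\text{for every probability vector }p.\tag{5}$$

The coordinates of $R$ need not be independent, identically distributed or stable. The exponential moment is what a log-mean estimator requires. It is a real restriction: the difference of two projections of the form (4) has a conditional entropy as its location, but its noise is Cauchy.

### 1.3 Related work on sketching and model fit

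Small-space entropy estimators are also given by Harvey, Nelson and Onak (2008) and Jayaram and Woodruff (2019). Combining entropy estimates gives additive approximations of mutual information and conditional entropy (Indyk and McGregor, 2008; Clifford and Cosma, 2013). Our upper bound for decomposable models is the same observation. McGregor and Vu (2015) prove lower bounds for testing a Bayesian network and for approximating its log-likelihood multiplicatively. That log-likelihood is a combination of entropies, so it is easy to approximate additively. Our lower bounds hold for additive error. They exploit the geometry of tables with fixed margins, whose richness was shown by De Loera and Onn (2006).

Letac (2021) asks when $e^g$ is a Laplace transform, and treats the multinomial family using the law in (4). Condition (5) is a different requirement, since it involves a single random vector at a whole interval of exponents.

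Products of simplices also appear in geometric modelling. Clarke and Cox (2020) conjectured that they are the only lattice polytopes with strict linear precision. Winter and Baumbach (2026) prove that a polytope has polynomial barycentric coordinates if and only if it is affinely a product of simplices. The last step of our classification parallels their proof, and both end with the fact that simple 0/1-polytopes are products of simplices (Kaibel and Wolff, 2000). Those works start from polynomial or rational formulas. Condition (5) supplies neither such a formula nor a lattice, and most of our proof is devoted to showing that a finite structure exists at all.

### 1.4 Our contributions

Section 2 classifies exact sketches.

- A log-linear model has an exact sketch if and only if it is of multinomial type (Theorem 2.1).
- A hierarchical model has one if and only if its generators are disjoint (Corollary 2.6).

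Section 3 treats arbitrary streaming algorithms for hierarchical models (Theorem 3.1).

- The fitted entropy can be approximated additively in polylogarithmic space if and only if the model is decomposable. Otherwise $\Omega(n^2)$ bits are necessary.
- For the model of all $r$-way interactions among more than $r\ge2$ variables, the space lies between $\Omega(n^r)$ and $O(n^r\log T)$ bits.

## 2 MODELS WITH AN EXACT SKETCH

### 2.1 The classification and the estimator

**Theorem 2.1.** *A log-linear model has an exact sketch if and only if it is of multinomial type.*

Sufficiency follows from (4). In the coordinates of (2), let $x_u$ range over the affine functions $\mu_i$ and $D_B-\sum_{i\in B}\mu_i$. These are non-negative on $P$ and sum to $D=\sum_BD_B$. The Legendre transform of the logarithm of (2) is

$$g(\mu)=\sum_ux_u(\mu)\log x_u(\mu)+\lambda(\mu),\qquad\lambda\text{ affine}.\tag{6}$$

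Take independent copies $X_u$ of $X$, and set

$$R_j=\log w_j+\lambda(f_j)+\sum_ux_u(f_j)X_u.\tag{7}$$

Apply (4) with weights $x_u(\mu)/D$, where $\mu=\sum_jp_jf_j$. Together with (1), this gives (5) with $Y=D(X-\log D)$.

Table 1 gives the resulting estimator. Its error is distributed as $D$ times that of the Clifford–Cosma estimator with $\zeta=1$, so their tail bounds carry over.

**Table 1.** Log-mean estimation for a model of multinomial type.

| Step | Action |
|---|---|
| 1 | Draw $k$ independent copies $R^{(1)},\dots,R^{(k)}$ of (7). Set $y_1=\dots=y_k=0$. |
| 2 | On an update of size $\Delta$ to type $j$, add $\Delta R_j^{(l)}$ to $y_l$ for every $l$. |
| 3 | At the end of the stream, divide each $y_l$ by the total count. |
| 4 | Return $-D\log\big(Dk^{-1}\sum_le^{y_l/D}\big)$. |

### 2.2 Derivation of the converse

Suppose that $\mathcal M$ has an exact sketch. Rescale the weights and translate the features so that $\sum_jw_j=1$ and $\sum_jw_jf_j=0$. Then $0\in\operatorname{int}P$ and $\theta(0)=0$. Put

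$$\ell_u(\mu)=1+\langle u,\mu\rangle,\qquad P^\circ=\{u:\ell_u\ge0\text{ on }P\}.$$

The set $P^\circ$ is compact. The first two lemmas show that $g$ is a continuous analogue of (6).

**Lemma 2.2.** *There are a positive semidefinite matrix $\Sigma$ and a positive measure $\Gamma$ on $P^\circ\setminus\{0\}$, with $\int|u|^2d\Gamma<\infty$, such that*

$$\nabla^2g(\mu)=\Sigma+\int\frac{uu^{\mathsf T}}{\ell_u(\mu)}\,d\Gamma(u),\qquad\mu\in\operatorname{int}P.\tag{8}$$

**Lemma 2.3.** *In (8), $\Sigma=0$, the total mass $D$ of $\Gamma$ is finite and positive, and $\int u\,d\Gamma=0$. The map $\theta(\mu)$ extends holomorphically to $\operatorname{int}P+i\mathbb R^d$, where*

$$\theta(\mu)=\int u\log\ell_u(\mu)\,d\Gamma,\qquad Z(\theta(\mu))=\exp\Big(-\int\log\ell_u(\mu)\,d\Gamma\Big).\tag{9}$$

We must now rule out, among other things, a diffuse $\Gamma$. As $\mu$ tends to infinity in an imaginary direction, (9) suggests that $\theta(\mu)$ converges while $Z$ decays like $|\mu|^{-D}$. The next lemma turns this into a zero of high order.

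**Lemma 2.4.** *For almost every $y\in[-1,1]^d$, the limit $\theta_y=\lim_{r\to\infty}\theta(iry)$ exists and satisfies*

$$\operatorname{Im}\theta_y=\pi\eta_y,\qquad\eta_y=\int_{\langle u,y\rangle>0}u\,d\Gamma.$$

*Moreover, $\partial^\alpha Z(\theta_y)=0$ for every multi-index $\alpha$ with $|\alpha|<D$.*

Positivity of the weights limits the order of such a zero. The following is a version for exponential sums of an inequality of Obrechkoff (1923). We prove it by the potential-theoretic method of Bergweiler and Eremenko (2015).

**Lemma 2.5.** *Let $E(\tau)=\sum_jc_je^{\lambda_j\tau}$ be a finite sum with $c_j>0$ and $\lambda_j\in\mathbb R$. The order of a zero of $E$ at $i\pi$ is at most $\max_j\lambda_j-\min_j\lambda_j$.*

These four lemmas are proved in the appendix. The lower and upper bounds on the order turn out to meet, and this determines the model.

*Proof of necessity in Theorem 2.1.* Let $S$ be the support of $\Gamma$ in $P^\circ\setminus\{0\}$.

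*Step 1: a common zero.* For $y$ as in Lemma 2.4, apply Lemma 2.5 to $E(\tau)=Z(\operatorname{Re}\theta_y+\tau\eta_y)$. The numbers $\langle\eta_y,f_j\rangle$ must span an interval of length at least $D$. Up to a common additive constant, they equal

$$\int_{\langle u,y\rangle>0}\ell_u(f_j)\,d\Gamma.$$

These integrals lie in $[0,D]$, because $\ell_u(f_j)\ge0$ and $\int\ell_u(f_j)\,d\Gamma=D$. Hence one of them is zero. By continuity in $u$ and scaling in $y$, for almost every $y\in\mathbb R^d$ there is an index $j$ such that

$$\ell_u(f_j)=0\quad\text{for all }u\in S\text{ with }\langle u,y\rangle>0.\tag{10}$$

*Step 2: every facet of $P$ is the zero set in $P$ of some $\ell_u$ with $u\in S$.* Let $\mu^*$ lie in the relative interior of a facet. Suppose no $\ell_u$, $u\in S$, vanishes at $\mu^*$. Then compactness of $S\cup\{0\}$ and (9) show that $\theta(t\mu^*)$ has a finite limit as $t\uparrow1$. This puts $\mu^*$ in the range of $\nabla\log Z$, a contradiction. So some $\ell_u$ vanishes at $\mu^*$, and hence on the whole facet.

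*Step 3: $S$ is finite.* Let $v$ be a vertex, and let $y$ satisfy (10) and lie in the interior of the cone generated by $P-v$. Every facet through $v$ has $\langle u,y\rangle>0$, so the point $f_j$ in (10) is $v$. Therefore, if $u\in S$ and $\ell_u(v)>0$, then $\langle u,y\rangle\le0$. Such $y$ are dense in the cone, so $\ell_u$ attains its maximum over $P$ at $v$.

Thus each $\ell_u$, $u\in S$, takes exactly two values on the vertices: zero and its maximum. As $\ell_u(0)=1$, it is determined by the set of vertices where it vanishes. So $S$ is finite.

*Step 4: $S$ consists of the facets, and $P$ is simple.* Put $x_u=\Gamma(\{u\})\ell_u$. By (9),

$$q_{\theta(\mu)}(j)=w_j\prod_{u\in S}\ell_u(\mu)^{x_u(f_j)}.$$

For a nonempty proper face $F$, let $S_F=\{u\in S:\ell_u|_F=0\}$ and $\sigma_F=\sum_{u\in S_F}x_u$. Take $\mu_F$ in the relative interior of $F$, and let $\mu=(1-\varepsilon)\mu_F$ with $\varepsilon\downarrow0$. Then $q_{\theta(\mu)}(j)$ is of exact order $\varepsilon^{\sigma_F(f_j)}$. For $u\in S_F$ we also have

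$$\sum_jq_{\theta(\mu)}(j)\,x_u(f_j)=x_u(\mu)=\varepsilon\Gamma(\{u\}).$$

Comparing orders gives

$$\min\{\sigma_F(f_j):x_u(f_j)>0\}=1\qquad(u\in S_F).\tag{11}$$

When $F$ is a facet, $S_F$ has a single element $u$, so $x_u(f_j)\in\{0\}\cup[1,\infty)$ for all $j$.

Now take any $u\in S$, let $F$ be its zero face, and let $f_j$ attain the minimum in (11). Since $f_j\notin F$, some facet $u'\in S_F$ has $x_{u'}(f_j)\ge1$. As $\sigma_F(f_j)=1$ and $x_u(f_j)>0$, we must have $u'=u$. So every element of $S$ is a facet.

Finally, apply (11) at a vertex $v$. For each facet through $v$, it gives a point that lies off that facet and on all the other facets through $v$. The normals of these facets are therefore linearly independent, so there are exactly $d$ of them.

*Step 5: the product structure.* Fix a vertex. Use as coordinates $\chi_1,\dots,\chi_d$ the functions $\ell_u$ of its facets, rescaled to have maximum 1. By Step 3, the neighbouring vertices are the unit vectors $e_i$. Any other facet function, rescaled likewise, equals 1 at the origin and 0 or 1 at each $e_i$. It therefore has the form $1-\sum_{i\in B}\chi_i$. Each $e_i$ lies on exactly one such facet, so the sets $B$ partition $\{1,\dots,d\}$.

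The functions $x_u$ are thus of the form $D_i\chi_i$ and $D_B(1-\sum_{i\in B}\chi_i)$. Their sum is constant, so $D_i=D_B$ for $i\in B$. In the coordinates $D_i\chi_i$, integrating (8) gives (6), and Legendre duality gives (2) with real exponents $D_B>0$. Since $Z$ is entire, the exponents are integers. ∎

**Corollary 2.6.** *A hierarchical model has an exact sketch if and only if its generators are pairwise disjoint.*

*Proof.* Disjoint generators give (2) with every $D_B=1$. Otherwise, either there is a minimal uncovered set of $m\ge3$ variables, or the generators are the maximal cliques of a graph containing an induced path on three vertices. Restrict these variables to two levels each, and fix all the others. By (3), an exact sketch restricts to an exact sketch for the resulting model. Its polytope must then be a product of simplices.

In the first case the polytope has $2^m$ vertices and dimension $2^m-2$. The only product of simplices with two more vertices than its dimension is the square, so this is impossible. In the second case it has 8 vertices and dimension 5, whereas a product of simplices with 8 vertices has dimension 3, 4 or 7. ∎

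## 3 DECOMPOSABILITY AND SPACE COMPLEXITY

A model with no exact sketch may still be tractable by other means. In this section the generators are fixed, every variable has $n$ levels, and $T\ge n$. Implied constants may depend on the generators, and algorithms must succeed with probability at least $2/3$.

**Theorem 3.1.** *Let $\mathcal M$ be a hierarchical model.*

*(a) If $\mathcal M$ is decomposable, then $H_{\mathcal M}(p)$ can be approximated within $\pm\epsilon$ in one pass and $O(\epsilon^{-2}\log T\log(T/\epsilon))$ bits.*

*(b) Otherwise, approximating $H_{\mathcal M}(p)$ within $\pm1/4$ in $s$ passes requires $\Omega(n^2/s)$ bits. If $\mathcal M$ has a minimal uncovered set of size $m\ge3$, it requires $\Omega(n^{m-1}/s)$ bits.*

*The lower bounds hold for insertion-only streams of length polynomial in $n$, even with free access to random bits.*

If every generator has at most $r$ variables, storing the margins takes $O(n^r\log T)$ bits and determines $H_{\mathcal M}(p)$. For a constant number of passes, part (b) is therefore tight up to a logarithmic factor in two cases: every non-decomposable model with pairwise interactions, and the model of all $r$-way interactions, where $m=r+1$.

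For the lower bound we need tables in which a single count controls whether a constant fraction of the mass can move. A *line* of an array is a set of cells obtained by fixing all coordinates but one. An array is *balanced* if it sums to zero on every line. A balanced array $A$ with entries in $\{0,\pm1\}$ is *rigid* if every balanced real array that is non-negative outside the support of $A$ is a multiple of $A$.

**Lemma 3.2.** *For each fixed $m\ge3$ and every $n\ge2$, there is a rigid $m$-way array with $O(n)$ levels per variable and $\Omega(n^{m-1})$ nonzero entries.*

The construction is given in the appendix.

*Proof of Theorem 3.1.* (a) For a decomposable model, $H_{\mathcal M}(p)$ is the sum of the entropies of the clique margins minus the sum of the entropies of the separator margins (Lauritzen, 1996). There are $O(1)$ terms. The algorithm of Clifford and Cosma (2013, Section 3) estimates each within the stated space.

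(b) First let the generators be all $(m-1)$-subsets of $m\ge3$ variables. Take a rigid array $A$ that fits into $n$ levels per variable. Let $\mathcal E$ be the set of its negative cells, so that $L=|\mathcal E|=\Omega(n^{m-1})$. Since $A$ is balanced, it also has $L$ positive cells.

Alice and Bob hold sets $U,W\subseteq\mathcal E$ with $|U\cap W|\le1$. Deciding whether the sets are disjoint requires $\Omega(L)$ bits of communication, even with shared randomness (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). Alice inserts every cell of $\mathcal E\setminus U$, and Bob inserts every cell of $\mathcal E\setminus W$. This produces a table $a$, supported on $\mathcal E$, with

$$a_e=2-\mathbf 1_U(e)-\mathbf 1_W(e).$$

A non-negative table with the same margins as $a$ differs from it by a balanced array that is non-negative outside $\mathcal E$. By rigidity, these tables are exactly

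$$a+tA,\qquad0\le t\le\min_{e\in\mathcal E}a_e.$$

If the sets intersect, then $t=0$, and (3) gives $H_{\mathcal M}(p)=H(p)$. If they are disjoint, we may take $t=1/2$. Pair each negative cell with a positive one, and let $h$ be the binary entropy function. Then

$$H_{\mathcal M}(p)-H(p)\ge\frac1T\sum_{e\in\mathcal E}a_e\,h\Big(\frac1{2a_e}\Big)\ge h(1/4)>0.56.$$

Here $T=2L-|U|-|W|\ge L-1$, and

$$H(p)=\log T-\frac{2\log2}{T}\big(L-|U|-|W|+|U\cap W|\big).$$

After exchanging $|U|$ and $|W|$, the players know $H(p)$ to within $O(1/L)$. For large $n$, an estimate of $H_{\mathcal M}(p)$ within $\pm1/4$ therefore decides disjointness. Simulating $s$ passes requires $2s-1$ transmissions of the memory, so the memory has $\Omega(L/s)$ bits.

If a general model has a minimal uncovered set of size $m\ge3$, hold all other variables fixed in the stream. They are then fixed in every table with the same margins, and (3) reduces to the case just treated.

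Any remaining non-decomposable model is given by a graph with a chordless cycle $z_1,\dots,z_l$, where $l\ge4$. Fix the variables outside the cycle, and insert only cells with $z_3=\dots=z_l$. The edge margins force the same equalities in every competing table. Thus (3) reduces to the model of all pairs among $z_1,z_2,z_3$, which is the case $m=3$. ∎

## 4 CONCLUSION

Among log-linear models, the Clifford–Cosma construction extends to products of multinomials, and no other choice of random coefficients reaches further. Hierarchical models fall into three classes:

- Models with disjoint generators have an exact sketch.
- The other decomposable models have none, but can be handled by combining entropy sketches.
- Non-decomposable models need space at least quadratic in the number of levels.

We have found the exact space exponent for pairwise models and for models of all $r$-way interactions. We have not determined it for every non-decomposable model.

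## References

O. Barndorff-Nielsen (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

W. Bergweiler and A. Eremenko (2015). Distribution of zeros of polynomials with positive coefficients. *Ann. Acad. Sci. Fenn. Math.* 40.

P. Clarke and D. A. Cox (2020). Moment maps, strict linear precision, and maximum likelihood degree one. *Adv. Math.* 370, 107233.

P. Clifford and I. A. Cosma (2013). A simple sketching algorithm for entropy estimation over streaming data. *AISTATS*. arXiv:0908.3961.

J. A. De Loera and S. Onn (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* 17.

L. van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

L. van den Dries and C. Miller (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.* 85.

N. J. A. Harvey, J. Nelson and K. Onak (2008). Sketching and streaming entropy via approximation theory. *FOCS*.

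P. Indyk and A. McGregor (2008). Declaring independence via the sketching of sketches. *SODA*.

R. Jayaram and D. P. Woodruff (2019). Towards optimal moment estimation in streaming and distributed models. arXiv:1907.05816.

V. Kaibel and M. Wolff (2000). Simple 0/1-polytopes. *European J. Combin.* 21.

B. Kalyanasundaram and G. Schnitger (1992). The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.* 5.

S. L. Lauritzen (1996). *Graphical Models*. Oxford University Press.

G. Letac (2021). Duality for real and multivariate exponential families. arXiv:2104.05510.

A. McGregor and H. T. Vu (2015). Evaluating Bayesian networks via data streams. *COCOON*.

N. Obrechkoff (1923). Sur un problème de Laguerre. *C. R. Acad. Sci. Paris* 177.

A. A. Razborov (1992). On the distributional complexity of disjointness. *Theoret. Comput. Sci.* 106.

M. Winter and T. Baumbach (2026). Rational barycentric coordinates and low degree adjoints. arXiv:2611.02110.

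## APPENDIX: SUPPLEMENTARY MATERIAL

### Proof of Lemma 2.2

Put $R'_j=R_j-\log w_j$ and $c(t)=\mathbb Ee^{tY}$, so that $c(t)\to1$ as $t\downarrow0$. For $a\in(0,\infty)^N$, write $t=\sum_ja_j$ and $z=\sum_ja_jf_j$. If $t<\zeta$, then (1) and (5) give

$$\mathbb Ee^{\langle a,R'\rangle}=c(t)e^{tg(z/t)}.\tag{12}$$

If $\sum_jb_j=0$ and $\sum_jb_jf_j=0$, the right side is constant in the direction $b$. Differentiating twice shows that $\langle b,R'\rangle=0$ almost surely. Hence $R'_j=\xi_0+\langle f_j,\xi\rangle$ for a random vector $(\xi_0,\xi)\in\mathbb R^{1+d}$. Equation (12) gives its Laplace transform on the part $t<\zeta$ of the open cone

$$C=\{(t,z):t>0,\ z/t\in\operatorname{int}P\}.$$

Let $\nu_k$ be $k$ times the law of $(\xi_0,\xi)/k$. Fix $(t,z)\in C$. For large $k$, differentiate (12) twice in $z$, evaluate at $(t,z)/k$, and divide by $k$. With $g$ and its derivatives evaluated at $z/t$, the result is

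$$\int xx^{\mathsf T}e^{tx_0+\langle z,x\rangle}\,d\nu_k(x_0,x)=c(t/k)e^{tg/k}\Big(\frac{\nabla^2g}{t}+\frac{\nabla g\nabla g^{\mathsf T}}{k}\Big)\longrightarrow\frac{\nabla^2g(z/t)}{t}.$$

Apply the continuity theorem for Laplace transforms to the measures $\langle v,x\rangle^2\nu_k$, $v\in\mathbb R^d$, and polarize. The measures $xx^{\mathsf T}\nu_k$ converge vaguely to a positive semidefinite matrix-valued measure $\Lambda$ whose transform on $C$ is $t^{-1}\nabla^2g(z/t)$. On the open set $\{x\ne0\}$, the identity $\Lambda=xx^{\mathsf T}|x|^{-2}\operatorname{tr}\Lambda$ is inherited from the approximating measures.

The transform is homogeneous of degree $-1$. By uniqueness, $\Lambda(\rho E)=\rho\Lambda(E)$ for all $\rho>0$ and Borel sets $E$. So $\Lambda$ has no atom at the origin. In polar coordinates $(x_0,x)=-\rho\omega$, it has the form $d\rho\,\Lambda'(d\omega)$.

Finiteness of the transform on a countable dense subset of $C$ containing $(1,0)$ forces $\omega=\omega_0(1,u)$, with $\omega_0>0$ and $u\in P^\circ$, for $\Lambda'$-almost every $\omega$. Integrating over $\rho$ at $(t,z)=(1,\mu)$ gives

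$$\nabla^2g(\mu)=\int\frac{\Lambda'(d\omega)}{\omega_0\,\ell_u(\mu)}.$$

The contribution of $u=0$ is a constant matrix $\Sigma$. Elsewhere $\Lambda'/\omega_0$ is $uu^{\mathsf T}$ times a positive scalar measure $\Gamma$. Taking $\mu=0$ shows that $\int|u|^2d\Gamma<\infty$. ∎

### Proof of Lemma 2.3

The right side of (8) defines a holomorphic symmetric matrix $G(\mu)$ on the tube $\operatorname{int}P+i\mathbb R^d$, and $\theta(\mu)$ extends there with Jacobian $G$. For $\operatorname{Re}\mu$ in a compact subset of $\operatorname{int}P$,

$$\operatorname{Re}\frac1{\ell_u(\mu)}=\frac{\ell_u(\operatorname{Re}\mu)}{|\ell_u(\mu)|^2}\ge\frac{c}{(1+|\mu|)^2}\qquad(u\in P^\circ).$$

Thus $\operatorname{Re}G(\mu)\succeq c(1+|\mu|)^{-2}G(0)$, where $G(0)$ is positive definite. It follows that $V=G^{-1}$ exists and satisfies

$$\|V(\mu)\|=O\big((1+|\mu|)^2\big).\tag{13}$$

For real $\mu$, the moments $M_\alpha(\mu)=(\partial^\alpha Z/Z)(\theta(\mu))$ obey

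$$M_0=1,\qquad M_{\alpha+e_l}=\mu_lM_\alpha+(V\nabla M_\alpha)_l.\tag{14}$$

By induction, (13) and Cauchy's estimates, they extend holomorphically to the tube, with polynomial growth over compact subsets of $\operatorname{int}P$. Polynomial interpolation on the distinct features expresses each $q_j(\mu)=q_{\theta(\mu)}(j)$ as a finite linear combination of moments. So $q_j$ also extends, with polynomial growth.

Integrate the equation $\nabla q_j=q_jG(\mu)(f_j-\mu)$ along the segment from $0$ to $iy$. Taking the real part of $\log q_j$ gives

$$2\log\frac{|q_j(iy)|}{w_j}=y^{\mathsf T}\Sigma y+\int\ell_u(f_j)\log\big(1+\langle u,y\rangle^2\big)\,d\Gamma.$$

Average over $j$ with weights $w_j$, using $\sum_jw_j\ell_u(f_j)=1$:

$$y^{\mathsf T}\Sigma y+\int\log\big(1+\langle u,y\rangle^2\big)\,d\Gamma=O\big(\log(2+|y|)\big).$$

Hence $\Sigma=0$. Taking $y=re_l$, dividing by $\log r$, and applying Fatou's lemma gives $\Gamma\{u_l\ne0\}<\infty$ for each $l$. Thus $D<\infty$. Also $D>0$, because $G(0)\ne0$.

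Let $\beta=\int u\,d\Gamma$. Integrating $\nabla\theta=G$ and $\nabla_\mu\log Z(\theta(\mu))=G\mu$ from the origin yields

$$\theta(\mu)=\int u\log\ell_u(\mu)\,d\Gamma,\qquad Z(\theta(\mu))=\exp\Big(\langle\beta,\mu\rangle-\int\log\ell_u(\mu)\,d\Gamma\Big).$$

For $\mu=t\beta$, these formulas continue analytically to $\operatorname{Im}t>0$. On the ray $\arg t=\pi/4$ we have $2^{-1/2}\le|\ell_u(t\beta)|\le1+O(|t|)$. Hence $\theta(t\beta)=O(\log|t|)$ as $|t|\to\infty$, and the finite exponential sum $Z(\theta(t\beta))$ grows at most polynomially. The second formula makes it grow exponentially unless $\beta=0$. ∎

### Proof of Lemma 2.4

Let $Q=[-1,1]^d$. We have $\int_Q\big|\log|\langle u,y\rangle|\big|\,dy=O\big(1+\big|\log|u|\big|\big)$. By Fubini's theorem, for almost every $y\in Q$,

$$\int|u|\,\big|\log|\langle u,y\rangle|\big|\,d\Gamma<\infty,$$

and in particular $\Gamma\{u:\langle u,y\rangle=0\}=0$. Fix such a $y$. Since $\int u\,d\Gamma=0$, dominated convergence gives

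$$\theta(iry)=\int u\log\big(r^{-1}+i\langle u,y\rangle\big)\,d\Gamma\longrightarrow\int u\log|\langle u,y\rangle|\,d\Gamma+i\pi\eta_y.$$

By (9) and Fatou's lemma,

$$|Z(\theta(iry))|\le r^{-D+o(1)}.\tag{15}$$

To control the derivatives of $Z$, we use the o-minimality of $\mathbb R_{\mathrm{an},\exp}$, the real field with the exponential and restricted analytic functions (van den Dries and Miller, 1994). Two standard consequences are needed (van den Dries, 1998, Chapter 3):

- The connected components of a definable set are definable.
- The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of components.

By (9), $|\operatorname{Im}\theta(iy)|<b$ for some constant $b$ and all $y\in\mathbb R^d$. The set

$$\big\{(y,\theta):|\operatorname{Im}\theta|<b,\ Z(\theta)\ne0,\ \nabla\log Z(\theta)=iy,\ \det\nabla^2\log Z(\theta)\ne0\big\}$$

is definable, since it involves sines and cosines only on bounded intervals. It contains the graph of $y\mapsto\theta(iy)$, because the identities $\nabla\log Z(\theta(\mu))=\mu$ and $\nabla^2\log Z(\theta(\mu))=V(\mu)$ persist on the tube. The graph is connected and closed. It is also relatively open, by the inverse function theorem. It is therefore a component, and so is definable. Consequently, each function

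$$h_{\alpha,r}(y)=r^{-|\alpha|}M_\alpha(iry),\qquad r\ge1,\ y\in Q,$$

is smooth in $y$ and definable jointly in $(r,y)$.

Call a family $(h_r)$ *tight* if $\sup_r\operatorname{Leb}\{y\in Q:|h_r(y)|>K\}\to0$ as $K\to\infty$. Sums and products of tight families are tight.

We claim that the partial derivatives of a smooth, definable, tight family are tight. It suffices to treat real-valued $h_r$. Every axis-parallel segment in $Q$ splits into a uniformly bounded number of intervals on which $h_r$ is monotone. Therefore $\int_{\{|h_r|\le K\}}|\partial_lh_r|\,dy\le cK$, with $c$ independent of $r$. By Markov's inequality,

$$\operatorname{Leb}\{|\partial_lh_r|>K^2\}\le\operatorname{Leb}\{|h_r|>K\}+c/K,$$

which proves the claim.

Recursion (14) now reads

$$h_{\alpha+e_l,r}=iy_lh_{\alpha,r}-i\big(r^{-2}V(iry)\nabla_yh_{\alpha,r}\big)_l,$$

and $r^{-2}V(iry)$ is bounded by (13). By induction, every family $(h_{\alpha,r})$ is tight. If $|\alpha|<D$, then (15) shows that

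$$\partial^\alpha Z(\theta(iry))=r^{|\alpha|}Z(\theta(iry))\,h_{\alpha,r}(y)$$

tends to zero in measure on $Q$. It also converges almost everywhere to $\partial^\alpha Z(\theta_y)$, so this limit vanishes almost everywhere. ∎

### Proof of Lemma 2.5

Let $L=\max_j\lambda_j-\min_j\lambda_j$, and let $k$ be the order of the zero. For $0\le t\le2\pi$, define

$$J(t)=\int_{\mathbb R}\big(\log E(x)-\log|E(x+it)|\big)\,dx.$$

The integrand is non-negative, by the triangle inequality. It decays exponentially in $|x|$, uniformly in $t$, and has only logarithmic singularities, at the finitely many zeros of $E$ in the strip. Thus $J$ is continuous, $J\ge0$ and $J(0)=0$.

Suppose no zero has imaginary part $t$. Then $J'(t)=\int\operatorname{Im}(E'/E)(x+it)\,dx$ is the change in the argument of $E$ along that horizontal line. The argument principle on long rectangles gives $J'(t)=Lt-2\pi\nu(t)$, where $\nu(t)$ counts the zeros with $0<\operatorname{Im}\tau<t$. Since $\nu(t)\ge k$ for $t>\pi$,

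$$0\le J(2\pi)\le2\pi^2L-2\pi^2k.\qquad∎$$

### Proof of Lemma 3.2

We repeatedly use one fact. A balanced array that is non-negative outside a set of cells vanishes on every line that misses that set.

*The case $m=3$.* Put $a=n$ and $b=n+1$, and let $0\le x<a$ and $0\le y<b$. The rows have labels $x$, $y'$ and $*$. The columns have labels $y$, $\hat x$ and $\bar y$. Labels of different kinds are distinct. The third coordinate is $z\in\{0,\dots,a+b-1\}$.

An *arc* $z_1\to z_2$ at a given row and column means that $A$ equals $-1$ there at $z=z_1$ and $+1$ at $z=z_2$. Place the following arcs, and set all other entries to zero.

| Row, column | Arc |
|---|---|
| $(x,y)$ | $x+y\to x+y+1$ |
| $(x,\hat x)$ | $x+b\to x$ |
| $(*,\hat x)$ | $x\to x+b$ |
| $(y',y)$ | $y+a\to y$ |
| $(y',\bar y)$ | $y\to y+a$ |
| $(*,\bar y)$ | $y+a\to y$ |

Call the $ab$ arcs of the first kind *main*, and the others *auxiliary*. In every row and every column, the arcs form a single directed cycle. For row $*$, this holds because its arcs are $z\to z+b\pmod{a+b}$ and $\gcd(a,b)=1$. Hence $A$ is balanced.

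Let $K$ be balanced and non-negative outside the support of $A$. It vanishes at every row–column pair without an arc. Each auxiliary arc lies in a row $y'$, or a column $\hat x$ or $\bar y$, whose cycle has length two. In that row or column, $K$ vanishes at all other values of $z$. So at the position of an auxiliary arc $e$, the array $K$ equals $t_eA$ for some real $t_e$.

In any row or column where $K$ has this form at every arc, balance forces the $t_e$ to be equal around the cycle. Applying this to row $*$ and to the cycles of length two shows that all auxiliary arcs share one value $t$.

The balanced array $K-tA$ is thus supported on the cells $(x,y,z)$. On these cells consider

$$\Phi(x,y,z)=(z-x-y)(z-x-y-1).$$

As a quadratic polynomial, $\Phi$ is a sum of functions of two variables. Balance therefore gives $\sum\Phi\cdot(K-tA)=0$. Now $\Phi$ vanishes on the support of $A$, and it is positive on the remaining cells, where $K-tA=K\ge0$. So $K$ vanishes on those cells, and has the form $t_eA$ at the main arcs too. The cycle in each row $x$ contains an auxiliary arc, so every $t_e=t$. Hence $A$ is rigid.

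*From $m$ to $m+1$.* Let $A$ be a rigid $m$-way array as in the statement. Fix a cell $o$ in its support. Fix also a label $\kappa_0\ne o_1$ of the first variable that occurs in the support.

For $w\in\mathbb Z/2n\mathbb Z$, make a copy $A_w$ of $A$ as follows. Keep the $m$ labels of $o$, rename $\kappa_0$ as $(\kappa_0,w)$, and rename every other label $\kappa$ as $(\kappa,w\bmod2)$. These copies use $O(n)$ labels in all. They are linearly independent, because each has a label of its own. Consecutive copies share only the labels of $o$.

Let $A'$ be the $(m+1)$-way array whose layer $w$ is $A_w-A_{w+1}$. It is balanced, has entries in $\{0,\pm1\}$, and has $\Omega(n^m)$ nonzero entries.

Let $K$ be balanced and non-negative outside the support of $A'$, with layers $K_w$. The line through $o$ across the layers misses the support, so $K_w(o)=0$. Call the set of cells formed from the labels of $A_w$ its *box*. A cell outside the boxes of both $A_w$ and $A_{w+1}$ has either a label used by neither copy, or two labels that are exclusive to different copies. Since $m\ge3$, some line in layer $w$ passes through the cell and keeps these labels fixed. That line misses the support, so $K_w$ vanishes at the cell.

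Hence $K_w=K'+K''$, where $K'$ and $K''$ are supported on the two boxes with $o$ removed. A line that meets the first box and avoids $o$ does not meet the second box, so $K'$ sums to zero on it. On each of the $m$ lines through $o$, the sum of $K'$ therefore equals its total sum. Subtracting that total at $o$ gives a balanced array, which is a multiple of $A_w$ by rigidity. The same applies to $K''$ and $A_{w+1}$.

The two totals are opposite, so the corrections cancel and $K_w=t_wA_w-t'_wA_{w+1}$ for some reals $t_w,t'_w$. Evaluating at $o$ gives $t_w=t'_w$. Finally, balance across the layers gives

$$0=\sum_wK_w=\sum_w(t_w-t_{w-1})A_w.$$

By linear independence, all $t_w$ are equal. So $K$ is a multiple of $A'$, and $A'$ is rigid. ∎
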